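# Agnostic Reliable Active Apprenticeship Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In reliable active apprenticeship learning (Hanneke, Yang, Wang, and Song, 2025), an agent in an unknown Markov decision process may ask an expert what to do, and every action taken without asking must be optimal. Existing guarantees assume that the expert's most likely action is given by a policy in a known class. It was left open whether reliability is possible without this assumption. We show that it is, for every finite policy class and with no assumption on the expert or the dynamics. With high probability, each unqueried action of our learner agrees with every policy that best fits the expert on the trajectory so far, including the rounds where the expert was not consulted.

When tuned with a bound $L\ge1$ on the expected loss of the best policy, the learner makes $O(\mathfrak sL)+\tilde O(\mathfrak e\sqrt L)$ queries in expectation, where $\mathfrak s$ is the star number and $\mathfrak e$ is the eluder dimension. Up to logarithmic factors, this is optimal in the worst case over classes, as is the learner's trade-off between realizable and agnostic performance. A variant recovers the known Massart and Tsybakov rates up to logarithmic factors, and stays reliable when those conditions fail.

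**Keywords:** Apprenticeship Learning, Reliable Learning, Agnostic Learning, Active Learning, Eluder Dimension, Star Number

## 1. Introduction

Consider a submersible surveying the underside of an ice shelf. It carries a library of control policies, and it can call a pilot when unsure what to do. After a week in open water, one policy has matched the pilot far better than the rest, and the vehicle stops calling. It then enters a narrow channel, where the pilot would side with a policy that was discarded on the first day. No policy in the library was right everywhere, and a vehicle that has stopped calling will never find this out. What guarantee can such a vehicle offer, and how often must it call?

We study this question in the model of Hanneke, Yang, Wang, and Song (2025), cited below as HYWS. There is a state space $\mathcal S$, a finite action set $\mathcal A$, a known policy class $\Pi\subseteq\mathcal A^{\mathcal S}$, and a horizon $T$. An unknown *environment* $P$ consists of an initial distribution, a transition kernel $P(\cdot|s,a)$, and an *oracle* $P(\cdot|s)$ over actions. In round $t$ the learner sees $s_t$. It either chooses the action $a_t$ itself, or *queries* and takes the oracle's answer $y_t\sim P(\cdot|s_t)$ as $a_t$. The next state is drawn from $P(\cdot|s_t,a_t)$. There is one episode, and queries are the only feedback.

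HYWS assume a *preferential* oracle: some $\pi^*\in\Pi$ gives its unique most likely action in every state. They call a learner reliable if its unqueried actions agree with $\pi^*$. Their concluding open problem asks for a notion of reliability that is achievable with no assumption on the environment. The difficulty is that the best policy then depends on the trajectory, which depends on the learner.

We propose that an unqueried action in round $t$ must agree with every policy that is best on $s_1,\ldots,s_t$, as measured by the oracle's true response distributions. If the episode ended with that action, the best policy in hindsight would have done the same thing. The requirement is never vacuous, and it coincides with that of HYWS for preferential oracles.

We show that this requirement can always be met, and determine its worst-case cost. Since any rejected policy may later become the best one, the learner must occasionally *audit* actions of which it is already sure. The analysis rests on two new ingredients. The first is a combinatorial lemma showing that near-ties among the best policies recur at a rate governed by the star number, with the eluder dimension contributing only additively. The second is an audit rule that tracks the recent density of surprising answers at all time scales.

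### 1.1. Related Work

Reliable learning goes back to Rivest and Sloan (1988). Its online form is the KWIK model of Li, Littman, Walsh, and Strehl (2011), which Szita and Szepesvári (2011) extended to targets uniformly close to the class. Querying where plausible hypotheses disagree is due to Cohn, Atlas, and Ladner (1994).

The closest agnostic guarantee is *pointwise-competitive* selective classification (Wiener and El-Yaniv, 2015; Gelbhart and El-Yaniv, 2019), which requires agreement with the risk minimizers of a fixed distribution. For i.i.d. binary data with best error rate $\nu$, Gelbhart and El-Yaniv obtain a limiting abstention rate $O(\theta\nu)$. Here $\theta$ is the disagreement coefficient, which is at most the star number (Hanneke and Yang, 2015). We obtain the limiting rate $O(\mathfrak s\nu)$ under arbitrary dynamics.

Randomized queries with importance weights appear in label-efficient prediction (Cesa-Bianchi, Lugosi, and Stoltz, 2005) and in active learning (Beygelzimer, Dasgupta, and Langford, 2009; Beygelzimer, Hsu, Langford, and Zhang, 2010). Chen, Du, and Jamieson (2021), building on Gupta, Koren, and Talwar (2019), use them to let hypotheses recover from corrupted labels when the instances are i.i.d. The rule in Section 6 adapts the gap-dependent query probabilities of these works. Gangrade, Kag, Cutkosky, and Saligrama (2021) and Montasser (2026) study non-realizable online learning with abstention, and Sekhari, Sridharan, Sun, and Wu (2023) study active imitation with a well-specified oracle model. Those three works bound cumulative mistakes or regret, and do not certify individual actions.

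## 2. Summary of Main Results

**Notation:** Throughout, $2\le|\Pi|<\infty$, $T\ge2$, $\delta\in(0,1/8]$, and $\log=\log_2$. The number of queries is $Q$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal, and $\tilde O(\cdot)$ also hides the factor
$$\Lambda=\log(|\Pi|T/\delta)\,\log^4T.$$
For $V\subseteq\Pi$, let $\mathrm{DIS}(V)$ be the set of states at which two members of $V$ differ. Along the learner's trajectory, define
$$\ell_t(a)=1-P(a|s_t),\qquad L_t(\pi)=\sum_{i\le t}\ell_i(\pi(s_i)),\qquad L_t^*=\min_{\pi\in\Pi}L_t(\pi).$$
The *gap* of $\pi$ is $g_t(\pi)=L_t(\pi)-L_t^*$. A policy with $g_t(\pi)=0$ is a *leader* at round $t$, and $\pi_t^*$ denotes any leader. Gaps change by at most $1$ per round.

**Two Dimensions:** We use the eluder dimension (Russo and Van Roy, 2013; Foster, Rakhlin, Simchi-Levi, and Xu, 2021) and the star number (Hanneke and Yang, 2015).

**Definition 1** *For $\pi_0\in\Pi$, let $\mathfrak e_{\pi_0}$ be the largest $n$ for which there are states $x_1,\ldots,x_n$ and policies $\pi_1,\ldots,\pi_n\in\Pi$ with $\pi_i(x_i)\ne\pi_0(x_i)$ and $\pi_i(x_j)=\pi_0(x_j)$ for all $j<i$. The* eluder dimension *is $\mathfrak e=\max_{\pi_0}\mathfrak e_{\pi_0}$. The* star number *$\mathfrak s$ is defined in the same way, with $j\ne i$ in place of $j<i$.*

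We have $1\le\mathfrak s\le\mathfrak e$, and the two can be far apart. Thresholds on $n\ge2$ points have $\mathfrak s=2$ and $\mathfrak e=n$.

**Agnostic Reliability:** Our definition has an optional slack $h\ge0$, which is $0$ unless mentioned.

**Definition 2** *A learner is* agnostically reliable with slack $h$ *if, in every environment, the following holds with probability at least $1-\delta$. In every round $t$ without a query, $a_t=\pi(s_t)$ for all $\pi\in\Pi$ with $g_t(\pi)\le h$.*

For a preferential oracle, the leaders at round $t$ are the policies that agree with $\pi^*$ on $s_1,\ldots,s_t$. The requirement with $h=0$ is then exactly $a_t=\pi^*(s_t)$. In general, the "be the leader" argument (Kalai and Vempala, 2005) gives
$$\ell_t(\pi_t^*(s_t))=L_t^*-L_{t-1}(\pi_t^*)\le L_t^*-L_{t-1}^*. \tag{1}$$
So the unqueried actions of a reliable learner have total loss at most $L_T^*$, with no additive term.

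One cannot usefully demand agreement with the *final* leader in all environments. Take two constant policies, states $s_t=t$, and an oracle that always answers $0$. At any $t\le T/2$, the answers could switch to $1$ for good and change the final leader. Each such round would have to be queried with probability at least $1-2\delta$, although the oracle is noiseless. Slack does secure agreement with the final leader whenever $L_T^*\le h$, since $g_t(\pi_T^*)\le L_T^*$.

Our learner maintains a lower confidence bound $\Gamma_t(\pi)$ on each gap, defined in Section 4. It never discards a policy. Let $J=\lceil\log T\rceil$. An *audit rule* chooses a *level* in $\{0,\ldots,J\}$ from the history and the current state.

---

Algorithm: AuditedApprentice

For $t=1,\ldots,T$:

1. Let $V_t=\{\pi\in\Pi:\Gamma_{t-1}(\pi)\le h+1\}$.
2. If $s_t\in\mathrm{DIS}(V_t)$, call the round *forced* and set $p_t=1$.
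3. Otherwise call the round *free*, and let $b_t$ be the common action of $V_t$ at $s_t$. A policy $\pi\in\Pi$ *dissents* if $\pi(s_t)\ne b_t$. If none dissents, set $p_t=0$. Otherwise set $p_t=2^{-j}$, where $j$ is the level chosen by the audit rule.
4. Query with probability $p_t$. If there is no query, take action $b_t$.

---

**Theorem 3** *With any audit rule,* AuditedApprentice *is agnostically reliable with slack $h$.*

**Arbitrary Oracles:** Our main upper bound uses the *window rule* of Section 5, which has a parameter $k\ge1$.

**Theorem 4** *In every environment,* AuditedApprentice *with the window rule satisfies*
$$\mathbb E[Q]=O\left(\Big(\mathfrak s+\frac{\mathfrak e}{k}\Big)\mathbb E[L_T^*]+\mathfrak e\,(h+k\Lambda)\right).$$
*In particular, if $\mathbb E[L_T^*]\le L$, $h=0$, and $k=\max\{1,\sqrt{L/\Lambda}\}$, then*
$$\mathbb E[Q]=O\big(\mathfrak sL+\mathfrak e\sqrt{L\Lambda}+\mathfrak e\Lambda\big).$$

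A wrong guess of $L$ never affects reliability. The choice $k=\mathfrak e/\mathfrak s$ needs no guess and gives $O(\mathfrak s\,\mathbb E[L_T^*]+\mathfrak e^2\Lambda/\mathfrak s)$. Thus, if the best policy has error rate $\nu$, the limiting query frequency is $O(\mathfrak s\nu)$ whatever the dynamics.

The next theorem shows that the bound, including its dependence on $k$, is optimal up to logarithmic factors in the worst case over classes. An environment is *realizable* if its oracle deterministically follows a policy in $\Pi$.

**Theorem 5** *For integers $n\ge4$ and $\log n\le\sigma\le n$, there is a class with two actions, $|\Pi|\le n^3$, $\mathfrak e\le4n$, and $\mathfrak s\le4\sigma$, such that the following holds for every agnostically reliable learner and every integer $1\le L\le T/2$.*

*(i) Some environment with $L_T^*\le L$ has*
$$\mathbb E[Q]=\Omega\left(\min\left\{T,\ \sigma L+\frac{n\sqrt L}{\log n}\right\}\right).$$

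*(ii) Suppose $T\ge4nL$ and $\mathbb E[Q]\le q$ in every realizable environment. Then some environment with a deterministic oracle and $L_T^*\le L$ has*
$$\mathbb E[Q]=\Omega\left(\frac{n^2L}{q\log^2n}\right).$$

For a particular class, the best coefficient of $L_T^*$ need not be of order $\mathfrak s$. Our learner essentially attains that coefficient, whatever it is, provided the state can record the time. Call $\Pi$ *clocked* if $\mathcal S=\mathcal X\times\mathbb N$ and its policies ignore the second coordinate. Adding a clock changes neither dimension.

**Theorem 6** *Fix $\delta$ and any finite clocked class. Suppose some agnostically reliable learners, one for each horizon, satisfy $\mathbb E[Q]\le\rho\,\mathbb E[L_T^*]+o(T)$ uniformly over environments. Then* AuditedApprentice *with the window rule, $h=0$, and $k=\sqrt T$ satisfies, uniformly over environments,*
$$\mathbb E[Q]\le\frac{\rho}{1-2\delta}\,\mathbb E[L_T^*]+o(T).$$

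**Oracles with a Margin:** The loss $L_T^*$ mixes noise with misspecification. To separate them, define
$$\varepsilon_t(a)=\max_{a'}P(a'|s_t)-P(a|s_t),\qquad A_t(\pi)=\sum_{i\le t}\varepsilon_i(\pi(s_i)),\qquad A_t^*=\min_{\pi\in\Pi}A_t(\pi).$$
Then $g_t(\pi)=A_t(\pi)-A_t^*$, and (1) also holds with $\varepsilon,A$ in place of $\ell,L$. Let $\Delta_t$ be the difference between the two largest probabilities in $P(\cdot|s_t)$. For $\tau\in(0,1]$, put
$$M_\tau=|\{t\le T:\Delta_t<\tau\}|+A_T^*/\tau .$$
If $\Delta_t<1/3$, every action has loss above $1/3$. Since also $A_T^*\le L_T^*$,
$$M_{1/3}\le6L_T^*. \tag{2}$$
The next result uses the *gap rule* of Section 6, again with a parameter $k\ge1$.

**Theorem 7** *In every environment, with probability at least $1-\delta$,* AuditedApprentice *with the gap rule satisfies, for all $\tau\in(0,1]$ simultaneously,*
$$Q=O\left(\Big(\mathfrak s+\frac{\mathfrak e}{k}\Big)M_\tau+\frac{\mathfrak eh}{\tau}+\frac{\mathfrak ek^3\Lambda}{\tau^2}\right).$$
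*For a preferential oracle, both $\mathfrak s$ and $\mathfrak e$ may be replaced by $\mathfrak e_{\pi^*}$.*

Take $k=1$ and $h=0$. Under Massart noise with gap $\Delta$ we have $M_\Delta=0$, so $Q=O(\mathfrak e_{\pi^*}\Lambda/\Delta^2)$. The mixed margin condition of HYWS with parameters $(C,\alpha)$ gives $M_\tau\le CT\tau^{\alpha/(1-\alpha)}+\log(1/\delta)$, outside a further event of probability $\delta$. For $T>\Lambda$, the choice $\tau=(\Lambda/T)^{(1-\alpha)/(2-\alpha)}$ then gives
$$Q=O\big(C\,\mathfrak e_{\pi^*}T^{\frac{2-2\alpha}{2-\alpha}}\Lambda^{\frac{\alpha}{2-\alpha}}\big).$$
These are the bounds of their Theorems 8 and 11, up to a factor $\log^4T$.

**Outline of the paper:** Section 3 counts near-ties, and Section 4 proves reliability. Section 5 proves Theorems 4, 5, and 6. Section 6 proves Theorem 7.

## 3. Counting Near-Ties

Lemma 13 of HYWS bounds the number of disagreements by the eluder dimension times the radius of a Hamming ball. Here that would give $\mathfrak eL_T^*$. But a policy that is nearly leading *now* cannot have lost much more than the increase of $L^*$ over *any* window ending now. The next lemma uses all these windows at once.

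**Lemma 8** *Let $(x_1,c_1),\ldots,(x_n,c_n)\in\mathcal S\times\mathcal A$, and say that $\pi$* errs *at $i$ if $\pi(x_i)\ne c_i$. Let $u\ge1$, and let $m_1,\ldots,m_n\ge0$ have sum $M$. Suppose each $t$ in a set $G\subseteq\{1,\ldots,n\}$ has a policy $\pi_t\in\Pi$ that errs at $t$ and, for every $r<t$, errs at no more than $u+\sum_{r\le i<t}m_i$ indices in $[r,t)$. Then*
$$|G|\le6\mathfrak eu+48\mathfrak sM.$$

**Proof** Put $\phi_i=\sum_{i'<i}m_{i'}$. Call an index $i$ *remote* if there is $t\in G$ such that $\pi_t$ errs at $i$ and $\phi_t-\phi_i\ge u$.

*Indices that are not remote.* Let $G'$ be the set of non-remote members of $G$. If $\pi_t$ errs at a non-remote $i<t$, then $\phi_t-\phi_i<u$. Applying the hypothesis with $r$ the first such $i$ shows that there are at most $2u$ of them.

Repeatedly keep the largest unprocessed $t\in G'$ and discard the earlier indices at which $\pi_t$ errs. This keeps at least $|G'|/(2u+1)$ indices, and each kept $\pi_t$ errs at no earlier kept index. Take the policy of the last kept index as $\pi_0$ in Definition 1. The other kept indices then witness the eluder dimension. Hence $|G'|\le(2u+1)(\mathfrak e+1)\le6\mathfrak eu$.

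*Remote indices.* Suppose there are $N>0$ of these, so that $M>0$. For a remote $i$, let $t(i)$ be the *smallest* $t$ witnessing remoteness, and define
$$l_i=\phi_{t(i)}-\phi_i\ge u,\qquad I_i=[\phi_i,\ \phi_i+l_i/2)\subseteq[0,M].$$
Draw $z$ uniformly from $[0,M]$. Given $z$, independently select each remote $i$ with $z\in I_i$ with probability $1/(6l_i)$. Every remote index is selected with overall probability $1/(12M)$.

Call an ordered pair $(i,i')$ of distinct selected indices a *conflict* if $\pi_{t(i)}$ errs at $i'$. We claim that every conflict satisfies
$$i'<t(i)\qquad\text{and}\qquad\phi_{t(i)}-\phi_{i'}<2l_i. \tag{3}$$
The first part follows from $\phi_{i'}\le z<\phi_{t(i)}$. If the second failed, then $t(i)$ would witness that $i'$ is remote. Minimality would give $t(i')\le t(i)$, and so
$$z<\phi_{i'}+\frac{l_{i'}}2\le\frac{\phi_{i'}+\phi_{t(i)}}2\le\phi_{t(i)}-l_i=\phi_i .$$
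This contradicts $z\in I_i$.

Fix $i$. By the hypothesis, $\pi_{t(i)}$ errs at no more than $u+2l_i\le3l_i$ indices $i'$ satisfying (3). Each is selected together with $i$ with probability at most
$$\frac{l_{i'}}{2M}\cdot\frac1{6l_i}\cdot\frac1{6l_{i'}}=\frac1{72Ml_i}.$$
So the expected number of conflicts with first entry $i$ is at most $1/(24M)$.

Delete the first entry of every conflict. In expectation at least $N/(24M)$ selected indices remain. For each remaining $i$, the policy $\pi_{t(i)}$ errs at $i$ and at no other remaining index. Taking one of these policies as $\pi_0$ shows that at most $\mathfrak s+1$ indices remain. Hence $N\le24(\mathfrak s+1)M\le48\mathfrak sM$. ∎

If the labels $c_i$ are those of some $\pi_0\in\Pi$, both sets constructed above witness $\mathfrak e_{\pi_0}$ directly. Both dimensions may then be replaced by $\mathfrak e_{\pi_0}$.

Call round $t$ a *$u$-tie* if $s_t\in\mathrm{DIS}(\{\pi:g_{t-1}(\pi)\le u\})$, and let $\mathrm{Ties}(u)$ be the number of $u$-ties.

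**Lemma 9** *On every trajectory, for all $u\ge1$ and $\tau\in(0,1]$,*
$$\mathrm{Ties}(u)\le6\mathfrak eu/\tau+48\mathfrak sM_\tau .$$
*For a preferential oracle, both dimensions may be replaced by $\mathfrak e_{\pi^*}$.*

**Proof** Let $c_i$ be a most likely answer at $s_i$. Every action $a$ satisfies
$$\mathbb 1[a\ne c_i]\le\mathbb 1[\Delta_i<\tau]+\varepsilon_i(a)/\tau. \tag{4}$$
At a $u$-tie $t$, some $\pi_t$ with $g_{t-1}(\pi_t)\le u$ has $\pi_t(s_t)\ne c_t$. For $r<t$,
$$\sum_{r\le i<t}\varepsilon_i(\pi_t(s_i))=A_{t-1}(\pi_t)-A_{r-1}(\pi_t)\le u+A_{t-1}^*-A_{r-1}^*.$$
By (4), Lemma 8 applies with $u/\tau$ in place of $u$ and with
$$m_i=\mathbb 1[\Delta_i<\tau]+(A_i^*-A_{i-1}^*)/\tau.$$
These weights are nonnegative and sum to $M_\tau$. For a preferential oracle, $c_i=\pi^*(s_i)$. ∎

## 4. Reliable Learning Without Assumptions

Set $\lambda=\ln(4|\Pi|^2T^3/\delta)$ and $\psi(x)=4\sqrt{\lambda x}+14\lambda$.

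**Lemma 10** *Let $B_1,\ldots,B_T\in[0,1]$ be adapted to a filtration $(\mathcal F_t)$. Put $S_t=\sum_{i\le t}B_i$ and $\bar S_t=\sum_{i\le t}\mathbb E[B_i|\mathcal F_{i-1}]$. With probability at least $1-2Te^{-\lambda}$, for all $t$,*
$$|S_t-\bar S_t|\le\psi(S_t)/2\qquad\text{and}\qquad S_t\le2\bar S_t+4\lambda.$$

**Proof** Freedman's inequality (Freedman, 1975) states that a martingale started at $0$, with increments bounded by $1$, reaches $x$ while its summed conditional variances are at most $v$ with probability at most $\exp(-x^2/(2v+2x/3))$. Here those variances sum to at most $\bar S_t$. Apply the inequality to both signs, with $v=1,\ldots,T$ and $x=\sqrt{2v\lambda}+\lambda$. With the stated probability,
$$|S_t-\bar S_t|\le\sqrt{2\lambda\bar S_t}+3\lambda\le\bar S_t/2+4\lambda\quad\text{for all }t.$$
This gives the second claim, and also $\bar S_t\le2S_t+8\lambda$. Substituting the latter into the square root gives the first claim. ∎

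We now define $\Gamma_t$. Let $Z_t$ indicate a query in round $t$. We may imagine that $y_t$ is drawn in every round, and is seen only when $Z_t=1$. Let $\mathcal F_{t-1}$ be generated by the first $t-1$ rounds and $s_t$.

Let $D(\pi)$ be the set of free rounds in which $\pi$ dissents, and let $d_t(\pi)=|D(\pi)\cap[1,t]|$. Let $D_t^j(\pi)$ consist of the rounds in $D(\pi)\cap[1,t]$ that have level $j$. For $i\in D(\pi)$, put
$$\xi_i(\pi)=\tfrac12\big(\mathbb 1[y_i\ne b_i]+\mathbb 1[y_i=\pi(s_i)]\big).$$
Then $0\le\xi_i(\pi)\le\mathbb 1[y_i\ne b_i]$, and
$$\ell_i(\pi(s_i))-\ell_i(b_i)=1-2\,\mathbb E[\xi_i(\pi)|\mathcal F_{i-1}]. \tag{5}$$
So we charge one unit per dissent, and correct the charge only when an audit contradicts $b_i$:
$$S_t^j(\pi)=\sum_{i\in D_t^j(\pi)}Z_i\xi_i(\pi),\qquad
\hat L_t(\pi)=\sum_{\text{forced }i\le t}\mathbb 1[\pi(s_i)\ne y_i]+d_t(\pi)-2\sum_{j=0}^J2^jS_t^j(\pi).$$
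Let $H_t(\pi,\pi')=|\{i\le t:\pi(s_i)\ne\pi'(s_i)\}|$, and define
$$w_t(\pi)=\sum_{j:\,D_t^j(\pi)\ne\emptyset}2^j\psi(S_t^j(\pi)),\qquad
W_t(\pi,\pi')=w_t(\pi)+w_t(\pi')+\psi(H_t(\pi,\pi')),$$
$$\Gamma_t(\pi)=\max\Big\{0,\ \max_{\pi'\in\Pi}\big(\hat L_t(\pi)-\hat L_t(\pi')-W_t(\pi,\pi')\big)\Big\}.$$
A minimizer of $\hat L_t$ has $\Gamma_t=0$, so $V_{t+1}$ is never empty.

**Proof of Theorem 3** Apply Lemma 10 to the following sequences:

- the summands of $S_t^j(\pi)$, for each $\pi$ and $j$;
- the indicators that $i$ is forced and $y_i=\pi'(s_i)\ne\pi(s_i)$, for each ordered pair $(\pi,\pi')$;
- the indicators $Z_i$.

There are at most $2|\Pi|^2T$ sequences. All conclusions therefore hold on an event $E$ of probability at least $1-\delta/T$. Assume $E$.

The forced rounds contribute to $\hat L_t(\pi)-\hat L_t(\pi')$ a difference of two counts of the second kind, each at most $H_t(\pi,\pi')$. This is within $\psi(H_t(\pi,\pi'))$ of their contribution to $L_t(\pi)-L_t(\pi')$. By (5), the remaining part of $\hat L_t(\pi)$ is within $w_t(\pi)$ of
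$$\sum_{\text{free }i\le t}\big(\ell_i(\pi(s_i))-\ell_i(b_i)\big).$$
The terms $\ell_i(b_i)$ cancel between $\pi$ and $\pi'$. Hence $\hat L_t(\pi)-\hat L_t(\pi')$ is within $W_t(\pi,\pi')$ of $L_t(\pi)-L_t(\pi')$, and
$$g_t(\pi)-2W_t(\pi,\pi_t^*)\le\Gamma_t(\pi)\le g_t(\pi). \tag{6}$$
If $g_t(\pi)\le h$, then $g_{t-1}(\pi)\le h+1$, so $\pi\in V_t$. Every unqueried round is free, and its action is therefore $b_t=\pi(s_t)$. ∎

We record two consequences of $E$. In every free round, $b_t=\pi_t^*(s_t)=\pi_{t-1}^*(s_t)$. By (1),
$$\sum_{\text{free }t}\ell_t(b_t)\le L_T^*,\qquad\sum_{\text{free }t}\varepsilon_t(b_t)\le A_T^*. \tag{7}$$
Next, by (4), a policy $\pi$ differs from the most likely answers $c_i$ in at most $M_\tau+g_t(\pi)/\tau$ rounds up to $t$. By (4) and (7), $b_i\ne c_i$ in at most $M_\tau$ free rounds. The triangle inequality gives
$$\max\{d_t(\pi),\ d_t(\pi_t^*),\ H_t(\pi,\pi_t^*)\}\le2M_\tau+g_t(\pi)/\tau. \tag{8}$$

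## 5. Arbitrary Oracles

### 5.1. The Upper Bound

**The window rule:** Let $K=1728\,kJ\lambda$. In a free round with $p_i>0$, put $v_i=Z_i\mathbb 1[y_i\ne b_i]/p_i$. In all other rounds put $v_i=0$. A policy $\pi$ dissenting in round $t$ *requests* level $j$ if
$$|D(\pi)\cap[r,t)|\le2^j\Big(K+J^{-2}\sum_{r\le i<t}v_i\Big)\qquad\text{for all }r<t. \tag{9}$$
The rule chooses the smallest level requested by any dissenter. Level $J$ is always requested, since $2^JK\ge T$.

In words, a dissenter accepts a low audit rate only if, in some recent window, its dissents far outnumber the estimated surprises.

**Proof of Theorem 4** We bound the audits, then the confidence widths, then the forced rounds.

*Audits.* Fix $j$, and apply Lemma 8 to the subsequence of free rounds, with labels $b_i$, $u=2^jK$, and $m_i=2^jv_i/J^2$. By (9), the rounds of level $j$ form an admissible set $G$. Each has $p_t=2^{-j}$. Summing over levels,
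$$\sum_{\text{free }t}p_t\le(J+1)\Big(6\mathfrak eK+48\mathfrak sJ^{-2}\sum_iv_i\Big).$$
By (7) and $\mathbb P(E^c)\le\delta/T$,
$$\mathbb E\sum_iv_i\le\mathbb E\sum_{\text{free }i}\ell_i(b_i)\le\mathbb E[L_T^*]+\delta.$$
The expected number of audits is thus $O(\mathfrak ek\Lambda+\mathfrak s\,\mathbb E[L_T^*]/J)$.

*Widths.* Fix $\pi$ and $t$, and write $d=d_t(\pi)$. Let $j\ge1$ have $D_t^j(\pi)\ne\emptyset$. In each round $i\in D_t^j(\pi)$, the policy $\pi$ did not request level $j-1$. So there is $r_i<i$ with
$$|D(\pi)\cap[r_i,i)|>2^{j-1}\Big(K+J^{-2}\sum_{r_i\le i'<i}v_{i'}\Big). \tag{10}$$
We use the covering argument familiar from maximal inequalities. Take the interval $[r_i,i]$ for the largest $i\in D_t^j(\pi)$, then the interval of the largest element below $r_i$, and so on. This covers $D_t^j(\pi)$ by $N\ge1$ disjoint intervals. Let $\bar v$ be the sum of $v$ over these intervals, excluding their right endpoints. Summing (10) gives
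$$2^{j-1}(NK+\bar v/J^2)\le d.$$
In particular $2^j\le2^jN\le2d/K$ and $2^j\bar v\le2J^2d$.

Round $i\in D_t^j(\pi)$ contributes at most $2^{-j}v_i\le1$ to $S_t^j(\pi)$. Hence $S_t^j(\pi)\le N+2^{-j}\bar v$, and
$$4^jS_t^j(\pi)\le4d^2/K^2+2J^2d.$$
It follows that $2^j\psi(S_t^j(\pi))\le36\lambda d/K+6J\sqrt{\lambda d}$. Level $0$ contributes at most $\psi(d)$, so
$$w_t(\pi)\le\psi(d)+\frac{d}{48k}+6J^2\sqrt{\lambda d}. \tag{11}$$

*Forced rounds.* Assume $E$. By (2) and (8) with $\tau=1/3$, the three distances in (8) are at most $R=12L_T^*+3g_t(\pi)$. By (11) and the inequality of arithmetic and geometric means,
$$2W_t(\pi,\pi_t^*)\le\frac R{12k}+O\big(J^2\sqrt{\lambda R}+\lambda\big)\le\frac R{6k}+O(k\Lambda)\le\frac{g_t(\pi)}2+\frac{2L_T^*}k+O(k\Lambda).$$
By (6), every $\pi\in V_{t+1}$ has $g_t(\pi)\le u^*$, where $u^*=2h+4L_T^*/k+ck\Lambda$ for a universal constant $c\ge1$. So every forced round is a $u^*$-tie. The event $E^c$ contributes at most $\delta$ expected queries, and we obtain
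$$\mathbb E[Q]\le\mathbb E[\mathrm{Ties}(u^*)]+O\big(\mathfrak ek\Lambda+\mathfrak s\,\mathbb E[L_T^*]/J\big). \tag{12}$$
Lemma 9 and (2) give $\mathrm{Ties}(u^*)=O(\mathfrak eu^*+\mathfrak sL_T^*)$, which completes the proof. ∎

### 5.2. The Lower Bounds

For a clocked class, a *script* is a list of pairs, each consisting of a point of $\mathcal X$ and a distribution of answers. It is played in order, regardless of the learner's actions. Since the clock records the round, every script is a time-invariant Markov environment.

**Lemma 11** *Let $P,P_1,P_2$ be scripts with the same states, possibly with $P=P_1$. Suppose that at round $t$ some leader under $P_1$ and some leader under $P_2$ take different actions. For an agnostically reliable learner, let $\eta_i$ be the total variation distance between its histories before round $t$ under $P$ and $P_i$. Then, under $P$, it queries in round $t$ with probability at least $1-2\delta-\eta_1-\eta_2$.*

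**Proof** Let $a^{(1)}\ne a^{(2)}$ be the two actions. The event that the learner does not query and takes an action other than $a^{(i)}$ has probability at most $\delta$ under $P_i$. It therefore has probability at most $\delta+\eta_i$ under $P$. If there is no query, one of these two events occurs. ∎

**Proof of Theorem 5** Let $m=\lfloor\log n\rfloor\ge2$, $N=\lceil n/m\rceil$, and $B=2^m-2\ge n/4$. The set $\mathcal X$ consists of:

- $N$ *groups* of $m$ states, written $x_{i,b}$ with $i\le N$ and $b\le m$;
- states $z_1,\ldots,z_B$;
- states $o_1,\ldots,o_\sigma$;
- an idle state.

For $1\le i\le N$, $0\le j<2^m$, and $1\le l\le\sigma$, define a policy $\pi_{i,j,l}$ as follows. It plays $0$ on groups before $i$, the binary digits $j_1,\ldots,j_m$ of $j$ on group $i$, and $1$ on later groups. It plays $\mathbb 1[1\le j\le j']$ at $z_{j'}$, plays $\mathbb 1[l=l']$ at $o_{l'}$, and plays $0$ at the idle state. Add a clock.

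We have $|\Pi|\le n^3$ and $\mathfrak e\le|\mathcal X|\le4n$. Now consider states witnessing the star number. Those $x$-states at which $\pi_0$ plays $0$ lie in a single group, because a policy playing $1$ in one group plays $1$ on all later groups. Symmetrically, so do those at which $\pi_0$ plays $1$. The same monotonicity allows at most two $z$-states. Hence $\mathfrak s\le2m+2+\sigma\le4\sigma$.

Scripts below are truncated at $T$, or padded with the idle state and answer $0$.

*A realizable script.* Visit each $x$-state once, group by group, with answer $0$. In each round, some policies with zero past loss play $0$ and others play $1$. Changing only the current answer to $1$ therefore changes the leaders' action. Lemma 11 with $\eta_1=\eta_2=0$ gives
$$\mathbb E[Q]\ge\tfrac34\min\{T,n\}. \tag{13}$$

*The term $\sigma L$.* Sweep through $o_1,\ldots,o_\sigma$ a total of $L$ times, with answer $0$. Then $L_T^*\le L$. At a visit to $o_l$ with $l<\sigma$, the leaders have third index above $l$ and play $0$. If only this answer is changed to $1$, the leaders have third index $l$ and play $1$. Lemma 11 gives $\mathbb E[Q]\ge\frac38\min\{T,\sigma L\}$.

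*A common construction.* An *opening with advantage $u$ at group $i$* is a script with these properties. It visits only groups up to $i$, and answers $0$ on groups before $i$. At each state of group $i$, the total loss of action $1$ exceeds that of action $0$ by exactly $u$. A *$j$-variant* changes only the answer distributions at the states $x_{i,b}$ with $j_b=1$, so that the difference there becomes $-u$.

After the opening, visit $z_1,\ldots,z_B$ in order, each $\lfloor u\rfloor$ times, with answer $0$. In the original script $\pi_{i,0,1}$ minimizes the loss at every visited state. It is therefore a leader in all these rounds, and it plays $0$.

Now consider a $j$-variant, $1\le j\le B$, during the visits to $z_j$. The policy $\pi_{i,j,1}$ minimizes the loss at every visited state except $z_j$, where it has lost at most $u$. Any policy with a different pattern on group $i$ exceeds the statewise minimum by at least $u$. Since $j\notin\{0,2^m-1\}$, the only policies with the same pattern are the $\pi_{i,j,l}$, which all have the same loss. So $\pi_{i,j,1}$ is a leader, and it plays $1$.

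By Lemma 11, if the learner's history under each variant is within total variation $1/4$ of the original, then every visit to a $z$-state is queried with probability at least $1/2$.

*The term $n\sqrt L/\log n$.* If $L<128m^2$, this follows from (13). Otherwise let $R=\lfloor L/m\rfloor$ and $\gamma=1/(16\sqrt{mR})$. Open by visiting each state of group $1$ exactly $R$ times, answering $1$ with probability $1/2-\gamma$. The advantage is
$$u=2\gamma R\ge\frac{\sqrt{L/2}}{8m}\ge1.$$
Variants use probability $1/2+\gamma$. The Kullback–Leibler divergence between the complete answer sequences is at most $32mR\gamma^2=1/8$. Pinsker's inequality bounds the total variation by $1/4$. The opening has length at most $L\le T/2$, and $L_T^*\le L$. Hence $\mathbb E[Q]\ge\frac12\min\{T/2,B\lfloor u\rfloor\}$. Taking the worst of these scripts proves (i).

*The trade-off.* By (13), $q\ge3n/4$. Let $R=\lfloor L/m\rfloor$ and $u=\lfloor RN/(4q)\rfloor\le R$. If $u=0$, then $nL/(qm^2)=O(1)$, and (13) proves (ii). Assume $u\ge1$.

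Consider the realizable script that visits the groups in order, each state $R$ times, with answer $0$. Some group $i$ receives at most $q/N$ queries in expectation. Our opening follows this script to the end of group $i$. It then visits each state of group $i$ another $R-u$ times, with answer $1$. At each such state, action $0$ loses $R-u$ and action $1$ loses $R$, so the advantage is $u$.

In the $j$-variant, the first $R$ visits to each $x_{i,b}$ with $j_b=1$ answer $1$ with probability $u/R$. This exchanges the two losses. Couple the two runs until a query receives one of these altered answers. That happens with probability at most $(u/R)(q/N)\le1/4$.

The full original script is deterministic, has length at most $4nL\le T$, and has $L_T^*\le mR\le L$. Therefore
$$\mathbb E[Q]\ge Bu/2=\Omega\big(n^2L/(qm^2)\big).\qquad∎$$

### 5.3. Optimality for Each Class

**Proof of Theorem 6** Let $u=\lceil T^{2/3}\rceil$. With $k=\sqrt T$, we have $u^*\le u$ for large $T$. So (12) gives $\mathbb E[Q]\le\mathbb E[\mathrm{Ties}(u)]+o(T)$. The states and answer distributions along any trajectory form a script. It therefore suffices to show, uniformly over scripts of length $T$, that
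$$(1-2\delta)\,\mathrm{Ties}(u)\le\rho L_T^*+o(T). \tag{14}$$
Since $\Pi$ and $\mathcal A$ are finite, we may identify states that no policy distinguishes and assume that $\mathcal X$ is finite.

We first compress the script. Sort its rounds into $2|\mathcal X|$ types, by their state and by whether they are $u$-ties. Split each type into consecutive batches of $u$ rounds, dropping an incomplete final batch. Replace each batch by one round with the same state and the average answer distribution. Order the new rounds by the times at which their batches end.

If a batch ends at time $t$, the new loss of any $\pi$ through that batch lies between $L_t(\pi)/u-2|\mathcal X|$ and $L_t(\pi)/u$. The new best loss is thus at most $L_T^*/u$. Moreover, in at least $\mathrm{Ties}(u)/u-|\mathcal X|$ new rounds, two policies with gaps at most $C=2|\mathcal X|+2$ take different actions. Call these rounds *close*.

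Now prepend $n_0=\lceil\sqrt{T/u}\rceil$ visits to each state, with uniformly random answers. This changes no gap. Consider a close round at state $x$, and let $a$ be either of its two actions. Alter the prepended visits to $x$ by mixing their distribution with a point mass on $a$, of weight $(C+1)/n_0$. Policies playing $a$ at $x$ gain $C+1$ against all others, so every leader in the close round now plays $a$. The Kullback–Leibler divergence of the altered answers from the original ones is at most $|\mathcal A|(C+1)^2/n_0=o(1)$.

By Lemma 11, every agnostically reliable learner queries each close round with probability at least $1-2\delta-o(1)$. The new script has length $(1+o(1))T/u\to\infty$. Applying the assumed learner for that horizon gives
$$(1-2\delta-o(1))\Big(\frac{\mathrm{Ties}(u)}u-|\mathcal X|\Big)\le\rho\Big(\frac{L_T^*}u+n_0|\mathcal X|\Big)+o(T/u).$$
Multiplying by $u$ proves (14). ∎

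## 6. Oracles with a Margin

The window rule audits heavily whenever the oracle is noisy. When the noise has a margin, it is enough to know each gap within a constant factor.

**The gap rule:** Let $K=(192\,kJ)^2\lambda$. A dissenter $\pi$ in round $t$ lies outside $V_t$, so $\Gamma_{t-1}(\pi)>1$. Put
$$f_t(\pi)=K\left(\frac{d_t(\pi)}{\Gamma_{t-1}(\pi)^2}+\frac1{\Gamma_{t-1}(\pi)}\right),$$
and let $f_t$ be the maximum over dissenters. Choose the largest level $j\le J$ with $2^{-j}\ge\min\{1,f_t\}$.

**Proof of Theorem 7** Assume $E$. Fix any $\tau$ and write $M=M_\tau$.

*Widths.* Fix $\pi$ and $t$, and write $a=A_t(\pi)$. For $i\le t$, (6) gives $\Gamma_{i-1}(\pi)\le g_{i-1}(\pi)\le a$. Let $j\ge1$ have $D_t^j(\pi)\ne\emptyset$, and let $i$ be its last element. Then $2^{-j}\ge f_i(\pi)$ and $d_i(\pi)\ge|D_t^j(\pi)|$. Hence
$$2^j\le a/K,\qquad2^j|D_t^j(\pi)|\le a^2/K.$$
Lemma 10 gives $S_t^j(\pi)\le2^{1-j}|D_t^j(\pi)|+4\lambda$. Since $K\ge\lambda$, it follows that $4^jS_t^j(\pi)\le6a^2/K$, and then that $2^j\psi(S_t^j(\pi))\le24a\sqrt{\lambda/K}$. Summing over levels,
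$$w_t(\pi)\le\psi(d_t(\pi))+A_t(\pi)/(8k).$$

Write $g=g_t(\pi)$. Using (8) and $A_t(\pi)+A_t(\pi_t^*)\le g+2A_T^*$,
$$2W_t(\pi,\pi_t^*)\le6\psi\Big(2M+\frac g\tau\Big)+\frac{g+2A_T^*}{4k}\le\frac g2+\frac{A_T^*}{2k}+O\Big(\sqrt{\lambda M}+\frac\lambda\tau\Big).$$
For a sufficiently large universal constant $c$, put
$$u_0=c\big(h+A_T^*/k+\sqrt{KM}+K/\tau\big).$$
Then (6) shows that
$$g_t(\pi)>u_0\quad\Longrightarrow\quad\Gamma_t(\pi)\ge g_t(\pi)/4>h+1. \tag{15}$$

*Counting.* By (15), every forced round is a $u_0$-tie. Consider a free round $t$ with $p_t>0$ that is not a $u_0$-tie. Since $b_t=\pi_{t-1}^*(s_t)$, all dissenters have $g_{t-1}>u_0$. Their smallest gap lies in $(u,2u]$ for some $u=2^ru_0$ with $0\le r\le J$, and the round is a $2u$-tie.

We have $f_t\ge K/T\ge2^{-J}$, so $p_t\le2f_t$. By (8), each dissenter has $d_t(\pi)\le1+2M+g_{t-1}(\pi)/\tau$. Together with (15), this gives
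$$p_t=O\Big(\frac{KM}{u^2}+\frac K{\tau u}\Big).$$
Lemma 9 now yields
$$\sum_tp_t=O\left(\frac{\mathfrak eu_0}\tau+\mathfrak sM+\sum_{r=0}^J\Big(\frac{KM}{4^ru_0^2}+\frac K{2^r\tau u_0}\Big)\Big(\frac{2^r\mathfrak eu_0}\tau+\mathfrak sM\Big)\right).$$
Since $KM\le u_0^2$ and $K\le\tau u_0$, this is $O(\mathfrak sM+\mathfrak eu_0/\tau+\mathfrak eKJ/\tau^2)$.

Finally, $A_T^*/\tau\le M$ and $\sqrt{KM}/\tau\le M/k+kK/\tau^2$. Thus
$$u_0/\tau=O\big(h/\tau+M/k+kK/\tau^2\big).$$
On $E$ we have $Q\le2\sum_tp_t+4\lambda$, which proves the bound. The dimensions entered only through Lemma 9, so the statement for preferential oracles follows as well. ∎

## 7. Conclusions and Future Directions

For finite classes, a learner can certify each autonomous action against the best policy so far, with no assumption on the expert. In the worst case the star number sets the lasting cost of this guarantee, and the eluder dimension sets a cost of order $\sqrt L$.

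Several questions remain. The bounds on the $\sqrt L$ term differ by logarithmic factors. Theorem 6 identifies an essentially optimal learner for each clocked class, but gives no simple formula for the optimal coefficient $\rho$. Finally, AuditedApprentice keeps statistics for every policy, and we do not know whether its guarantees can be obtained using only an optimization oracle for $\Pi$.
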